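# Which Label Noise Can a Loss Function Ignore? A Classification of Ranking-Preserving Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss function is robust to a noise transition matrix if it ranks classifiers in the same order on noisy labels as on clean labels. Xu, Cao, Kong and Wang showed that a determinant-based loss is robust to every invertible matrix. We ask which other patterns of robustness can exist, for $C\ge3$ classes and classifiers with finitely many outputs.

For losses that are expectations over a finite batch, we give a complete answer: the possible sets of tolerated matrices are the stochastic parts of real algebraic groups, subject to one sign condition. We then prove rigidity theorems for all *tame* losses, which include every continuous loss given by a finite formula in arithmetic operations, exp and log. For almost every pair of noise matrices, a tame loss robust to both is robust to all noise of positive determinant, and it depends on the joint distribution only through its marginals and $C\times C$ minors. If the loss treats class names symmetrically and $C\neq4$, a single matrix forces the same conclusion, unless it is doubly stochastic or its rows are equidistant. Under the same two conditions there are exactly six nontrivial types of robustness, up to finite index.

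## 1 Introduction

Cheap labels are noisy, and the learner rarely knows how they were corrupted. One remedy is to train with a loss whose preferences are unaffected by the noise:

$$\text{classifier 1 beats classifier 2 on clean labels}\iff\text{classifier 1 beats classifier 2 on noisy labels}.$$

A few such losses are known. The 0-1 loss and the mean absolute error ignore uniform noise [2, 3]. The peer loss [6] ignores noise that replaces a label by a draw from a fixed distribution. Xu et al. [1] found that the loss $\mathcal L_{\mathrm{DMI}}=-\log|\det Q|$, where $Q$ is the joint distribution of output and label, ignores every invertible instance-independent noise.

The determinant has two costs. It vanishes as soon as a classifier treats two classes alike, even if the classifier is otherwise perfect. Its empirical version also vanishes on every batch with fewer examples than classes. One would therefore like an intermediate loss that tolerates the asymmetric noise met in practice, such as flips between similar classes, and avoids these costs by giving up robustness to other noise.

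We determine when such a loss exists. Robustness to a few matrices propagates to a whole Lie group of matrices, and few such groups are available. For $C\ge3$ classes we prove the following.

- **All possible robustness sets.** A set of noise matrices is the robustness set of a finite-batch loss if and only if it consists of the stochastic matrices in an algebraic group at which a given character is positive.
- **Two matrices force the determinant.** A family of matrices forces every tame loss that tolerates it to tolerate all noise of positive determinant if and only if it lies in no proper algebraic group. Almost every pair qualifies. The loss may be designed with full knowledge of the pair.
- **With symmetry, one matrix suffices.** For $C\ne4$, tame losses that treat class names symmetrically have six nontrivial robustness types. One tolerated matrix whose rows are not equidistant forces one of the two determinantal types. We find the exact minimum batch size for every such matrix.
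- **Local robustness is no easier.** For finite-batch losses and $C\ge5$, the same matrices force the determinantal form even if rankings need only be preserved on a small open set of joint distributions.

For example, take the CIFAR-10 noise matrix used in [1], at any one noise rate in $(0,1)$. A symmetric tame loss robust to this matrix is robust to every noise matrix of positive determinant. It also gives some classifiers with nearly 90% accuracy the same score as guessing.

## 2 Related Work

Sufficient conditions for the robustness of pointwise losses were given by Manwani and Sastry [2] and by Ghosh et al. [3]. The closest converse is due to van Rooyen et al. [4]. They use order equivalence, as we do, and characterize the *pointwise binary* losses that are robust to *uniform* noise at all rates. Menon et al. [5] showed that balanced error and AUC are immune to binary class-conditional noise, and Liu and Guo [6] introduced peer losses. Xu et al. [1] obtained robustness to all invertible multiclass noise from Kong's determinant based mutual information [7]. These works fix a noise model and look for a loss. We let both vary, and we allow nonlinear functionals of the joint distribution. Loss correction [18] addresses a different question, since it changes the loss according to the noise.

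Kong [8] and Aznag et al. [9] study dependence measures that have unbiased finite-sample estimators and obey the data processing inequality. In particular, [8] obtains optimal bounds on the number of tasks in peer prediction. Our batch-size bounds have a similar form but a different hypothesis. We assume no data processing inequality, only robustness to the relabelings of one matrix.

Groups of Markov matrices have been studied in phylogenetics. Sumner et al. [10] listed the permutation-symmetric Lie Markov models on at most four states. Cooper and Sumner [11] used representation theory to classify symmetric Jordan–Markov models on any number of states. The list of Lie algebras in Lemma 3.6(b) uses their method, and we claim no novelty for that list by itself. Our contribution is to derive a continuous group from the robustness of a loss to finitely many matrices, and to determine what follows for the loss. We also use three classical devices: the von Neumann–Cartan construction of a Lie algebra from limits, Chevalley's description of an algebraic group as the stabilizer of a line [16], and Kuranishi's two-generator argument [17].

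## 3 Preliminaries

### 3.1 Problem settings

There are $C\ge3$ classes, and we put $n=C-1$. A classifier has a finite number $m$ of possible outputs. An output may be a randomized class prediction, as in [1], or one of finitely many score vectors.

A classifier is described by the $m\times C$ joint distribution $Q$ of its output and the label. Let $\mathcal P$ be the set of such matrices with positive entries. Write $\mathbf 1$ for a column of ones, and put

$$r(Q)=Q\mathbf 1,\qquad p(Q)=\mathbf 1^{\top}Q,\qquad \Sigma(Q)=Q-r(Q)p(Q).$$

Thus $r$ is the output marginal, a column, and $p$ is the label marginal, a row. The uniform label marginal is $u=\mathbf 1^\top/C$.

Two matrices are *comparable* if they have the same label marginal. These are exactly the pairs that arise from two classifiers on the same data: one can take the datapoint to be the pair of outputs, drawn independently given the label.

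As in [1], the noise is independent of the datapoint given the true label, and its transition matrix $T$ is invertible. Let $\mathcal S$ be the set of invertible row-stochastic $C\times C$ matrices. Noise maps $Q$ to $QT$. This is again in $\mathcal P$, because $T$ has no zero column.

**Definition 3.1 (Robustness).** A *loss* is a continuous function $L:\mathcal P\to\mathbb R$. It is *robust to* $T\in\mathcal S$ if, for all comparable $Q,Q'\in\mathcal P$,

$$L(Q)\le L(Q')\iff L(QT)\le L(Q'T).$$

The set of these $T$ is denoted by $R(L)$.

Equivalently, clean and noisy labels give the same minimizers over every hypothesis class. The set $R(L)$ is closed under products.

A *relabeling* of $T$ is a matrix $P^\top TP$, where $P$ is a permutation matrix. Let $R_{\rm sym}(L)$ be the set of $T$ all of whose relabelings lie in $R(L)$. Call $L$ *symmetric* if for each $P$ there is a permutation $P'$ of the outputs with $L(P'QP)=L(Q)$ for all $Q$. For symmetric losses, $R_{\rm sym}(L)=R(L)$.

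**Definition 3.2 (Kinds of losses).**

- $L$ is a *batch loss of size $N$* if it is the expectation of a real function of $N$ independent output–label pairs. Equivalently, $L$ is a polynomial of degree at most $N$ in $Q$.
- $L$ is *tame* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\times,<,\exp)$.
- $L$ is *determinantal at $p$* if, on matrices with label marginal $p$, it depends only on $r(Q)$ and the $C\times C$ minors of $Q$.

A tame loss may involve logarithms, powers, absolute values, case distinctions, and optimization over finitely many real variables. Batch losses, cross entropy and Shannon mutual information are tame. So is $-|\det Q|$, which ranks classifiers as $\mathcal L_{\mathrm{DMI}}$ does.

If $L$ is determinantal at $p$, then

$$p(Q)=p\ \text{ and }\ \operatorname{rank}Q<C\quad\Longrightarrow\quad L(Q)=L\big(r(Q)\,p\big).\tag{1}$$

The right side is the loss of a classifier that is independent of the label.

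### 3.2 Group-theoretic concepts

Let $\Gamma=\{g\in GL_C(\mathbb R):g\mathbf 1=\mathbf 1\}$, and let $W$ be the $n$-dimensional space of rows with sum zero. An element $g\in\Gamma$ acts on $u+W$ by

$$u+w\longmapsto u+b+wA,\qquad A=g|_W,\quad b=ug-u.$$

This identifies $\Gamma$ with the affine group of $W$. We write $g=(A,b)$ and note that $\det g=\det A$.

A matrix in $\mathcal S$ is doubly stochastic exactly when $b=0$. We call $g$ *equidistant* if all Euclidean distances between its rows are equal. A quadratic form on $W$ is determined by its values at the vectors $e_i-e_j$. Hence $g$ is equidistant exactly when $A$ is a multiple of an orthogonal map.

The Lie algebra of $\Gamma$ is $\mathfrak a=\{X:X\mathbf 1=0\}=\mathfrak{gl}(W)\oplus\mathfrak t$, where

$$\mathfrak{gl}(W)=\{X\in\mathfrak a:uX=0\},\qquad \mathfrak t=\{\mathbf 1b:b\in W\}.$$

The identity of $\mathfrak{gl}(W)$ is $\Pi=I-\mathbf 1u$. It generates uniform noise:

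$$U_\lambda=e^{(\log\lambda)\Pi}=\lambda I+(1-\lambda)\mathbf 1u.$$

A subgroup of $\Gamma$ is *algebraic* if it is defined in $\Gamma$ by polynomial equations. A *character* of such a group is a homomorphism to $\mathbb R\setminus\{0\}$ given by a polynomial in the entries. A family of matrices is *dense* if it lies in no proper algebraic subgroup of $\Gamma$.

A *Lie pair* $(G,H)$ consists of a subgroup $G\subseteq\Gamma$ and a connected Lie subgroup $H$ that is normal and of finite index in $G$. We do not require $H$ to be closed. An algebraic group and its identity component form a Lie pair.

**Fact 3.3 ([12], [13, Ch. 7]).** Every set definable in $(\mathbb R,+,\times,<,\exp)$ is a finite union of connected $C^1$ submanifolds.

**Fact 3.4 ([14, §4.5]).** Suppose an irreducible real polynomial $f$ takes both signs on an open convex set $O$. Then $f$ divides every polynomial that vanishes on $\{f=0\}\cap O$.

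Indeed, this zero set has codimension one, whereas the common zeros of coprime polynomials have codimension at least two.

**Fact 3.5 ([15, Ch. 4]).** The permutation action on $W$ is absolutely irreducible. Under conjugation by permutation matrices,

$$\mathfrak{gl}(W)=\mathbb R\Pi\oplus\mathfrak{so}(W)\oplus\mathcal A\oplus\mathcal B.$$

Here $\mathbb R\Pi\oplus\mathcal A$ is spanned by the matrices $v_i^\top v_i$ with $v_i=e_i-u$, and $\mathcal B$ consists of the symmetric elements with zero diagonal. The nonzero summands are irreducible and pairwise non-isomorphic. They correspond to the partitions $(C)$, $(C-2,1,1)$, $(C-1,1)$ and $(C-2,2)$, with $\mathcal B=0$ when $C=3$.

**Lemma 3.6.** Let $(G,H)$ be a Lie pair, and let $\mathfrak h$ be the Lie algebra of $H$.

(a) Suppose $\mathfrak h$ is stable under conjugation by $\Gamma$, and $H$ lies in neither $\{A\text{ is scalar}\}$ nor $\{\det=1\}$. Then $\mathfrak h=\mathfrak a$. These hypotheses hold if $G$ is dense.

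(b) Let $C\ne4$. Suppose $G$ and $\mathfrak h$ are stable under conjugation by permutation matrices, and $G\cap\mathcal S$ contains a non-permutation matrix. Then $\mathfrak h=\mathfrak l$ or $\mathfrak h=\mathfrak l\oplus\mathfrak t$, where

$$\mathfrak l\in\{\mathbb R\Pi,\ \ \mathbb R\Pi\oplus\mathfrak{so}(W),\ \ \mathfrak{gl}(W)\}.$$

If $\mathfrak h=\mathfrak l$, every element of $G$ has $b=0$. If $\mathfrak l\neq\mathfrak{gl}(W)$, every element of $G$ is equidistant.

*Proof.* (a) The image of $\mathfrak h$ in $\mathfrak{gl}(W)$ is an ideal, so it is $0$, $\mathbb R\Pi$, $\mathfrak{sl}(W)$ or $\mathfrak{gl}(W)$. The hypotheses exclude the first three. Thus $\mathfrak h$ contains some $X=\Pi+\mathbf 1b$. Since $[X,\mathbf 1c]=-\mathbf 1c$ for $c\in W$, the ideal $\mathfrak h$ contains $\mathfrak t$ and equals $\mathfrak a$.

If $G$ is dense, the normalizer of $\mathfrak h$ is an algebraic group containing $G$, so it is $\Gamma$. Also, finitely many translates of the Zariski closure of $H$ cover the irreducible variety $\Gamma$. Hence $H$ is dense and lies in neither of the two subgroups.

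(b) A stochastic non-permutation matrix has $|\det|<1$, by Hadamard's inequality. Some power of such a matrix lies in $H$, so $\mathfrak h$ has an element of nonzero trace. The average of its permutation conjugates is a nonzero multiple of $\Pi$. Hence $\Pi\in\mathfrak h$.

For $X_0\in\mathfrak{gl}(W)$ we have $[\Pi,X_0+\mathbf 1b]=-\mathbf 1b$. Therefore $\mathfrak h=\mathfrak l\oplus(\mathfrak h\cap\mathfrak t)$, where $\mathfrak l=\mathfrak h\cap\mathfrak{gl}(W)$. By irreducibility, $\mathfrak h\cap\mathfrak t$ is $0$ or $\mathfrak t$. If it is $0$, then $u$ is the only point of $u+W$ fixed by $H$. Since $H$ is normal, $G$ fixes $u$ too.

The algebra $\mathfrak l$ is a sum of summands from Fact 3.5. If it contains $\mathcal A$, it contains the symmetric matrices $v_1^\top v_1$ and $v_2^\top v_2$. These do not commute, because $v_1$ and $v_2$ are neither parallel nor orthogonal. If it contains $\mathcal B\ne0$, then $C\ge5$. With $x=e_1-e_2$, $y=e_3-e_4$ and $z=e_3-e_5$, two elements of $\mathcal B$ satisfy

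$$[x^\top y+y^\top x,\ x^\top z+z^\top x]=2(y^\top z-z^\top y)\ne0.$$

In both cases $\mathfrak l$ contains a nonzero skew matrix, and hence all of $\mathfrak{so}(W)$. This algebra acts irreducibly on the traceless symmetric maps, so $\mathfrak l=\mathfrak{gl}(W)$. This proves the list.

If $\mathfrak l=\mathbb R\Pi\oplus\mathfrak{so}(W)$, the linear parts of $G$ normalize $\mathfrak{so}(W)$. They therefore preserve its invariant inner product up to scale.

If $\mathfrak l=\mathbb R\Pi$, the maps $|\det A|^{-1/n}A$ with $(A,b)\in G$ form a finite group normalized by the permutations. Together with the permutations they generate a finite group, which preserves some inner product. A permutation-invariant inner product on $W$ is a multiple of the Euclidean one. In both cases every element of $G$ is equidistant. ∎

## 4 The Noise That a Loss Can Ignore

### 4.1 Method overview

The definition of robustness provides only a semigroup, and this semigroup could be discrete. Tameness rules that out, because $R(L)$ has finitely many pieces. Differentiating along these pieces produces a Lie algebra of infinitesimal changes that preserve the ranking. Such changes may eventually make entries of $Q$ negative. We restore positivity by applying a high power of a tolerated matrix.

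Let $\mathbb E$ be the affine space of pairs $\omega=(Q,Q')$ of real $m\times C$ matrices with equal column sums and total sum one. Let $\Omega\subset\mathbb E$ be the open convex set of pairs with positive entries. The group $\Gamma$ acts on $\mathbb E$ by $\omega g=(Qg,Q'g)$. Put

$$\Delta(\omega)=L(Q)-L(Q'),\qquad \sigma(\omega)=\operatorname{sign}\Delta(\omega)\in\{-1,0,1\}.$$

Then $T\in R(L)$ means that $\sigma(\omega T)=\sigma(\omega)$ on $\Omega$. Let $\mathfrak h(L)$ be the set of $X\in\mathfrak a$ such that, for every $\omega$, the sign $\sigma(\omega e^{tX})$ is constant on each interval of $t$ where $\omega e^{tX}\in\Omega$.

**Lemma 4.1 (The group of a loss).** Let $L_1,\dots,L_l$ be tame losses, and put $M=\bigcap_iR(L_i)$ and $\mathfrak h=\bigcap_i\mathfrak h(L_i)$.

(a) $\mathfrak h$ is a Lie algebra. If $H$ is its connected group and $G=HM$, then $(G,H)$ is a Lie pair.

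(b) Suppose $M$ contains a matrix with positive entries, as it does when $\Pi\in\mathfrak h$. Then for each $L_i$,

$$\sigma(\omega g)=\sigma(\omega)\qquad\text{whenever } g\in G\text{ and }\omega,\omega g\in\Omega.\tag{2}$$

In particular, $M=G\cap\mathcal S$.

*Proof.* Steps 1 and 2 concern one loss $L$.

*Step 1: a limit criterion.* Call $g$ *neutral* on $\mathcal K\subset\Omega$ if $\mathcal Kg\subset\Omega$ and $\sigma(\omega g)=\sigma(\omega)$ on $\mathcal K$. Suppose $g_k=I+\varepsilon_kX+o(\varepsilon_k)$ with $\varepsilon_k\downarrow0$, and suppose that on each compact subset of $\Omega$, $g_k$ is neutral for all large $k$. We claim that $X\in\mathfrak h(L)$.

Let the arc $\{\omega e^{sX}:0\le s\le t\}$ lie in $\Omega$, with endpoint $\omega'$. Choose a compact neighborhood $\mathcal K\subset\Omega$ of the arc, and put $j_k=\lfloor t/\varepsilon_k\rfloor$. We have $g_k^{\,j}-e^{j\varepsilon_kX}\to0$ uniformly in $|j|\le j_k$. So for large $k$, all points $\omega g_k^{\,j}$ and $\omega'g_k^{-j}$ with $0\le j\le j_k$ lie in $\mathcal K$. Consequently

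$$\sigma(\omega g_k^{\,j_k})=\sigma(\omega),\qquad \sigma(\omega'g_k^{-j_k})=\sigma(\omega').$$

By continuity of $\Delta$, the first identity shows that $\Delta(\omega)\ge0$ implies $\Delta(\omega')\ge0$. The second gives the converse. The same holds with $\le$. Thus $\sigma(\omega)=\sigma(\omega')$, as claimed.

*Step 2: algebraic structure.* The set $\mathfrak h(L)$ is closed under real multiples. For $X,Y\in\mathfrak h(L)$, apply Step 1 to

$$e^{X/k}e^{Y/k}\qquad\text{and}\qquad e^{X/k}e^{Y/k}e^{-X/k}e^{-Y/k}.$$

This gives $X+Y\in\mathfrak h(L)$ and $[X,Y]\in\mathfrak h(L)$. For $T\in R(L)$, the identity $\omega e^{tTXT^{-1}}T=\omega Te^{tX}$ shows that $TXT^{-1}\in\mathfrak h(L)$. By dimension, $T$ normalizes $\mathfrak h(L)$. Hence $\mathfrak h$ is a Lie algebra normalized by $M$.

*Step 3: finite index.* Let $\gamma$ be a $C^1$ path in $M$, and put $g_k=\gamma(t+1/k)\gamma(t)^{-1}$. If $\omega,\omega g_k\in\Omega$, then for each loss

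$$\sigma(\omega g_k)=\sigma(\omega g_k\gamma(t))=\sigma(\omega\gamma(t+1/k))=\sigma(\omega).$$

Step 1 gives $\gamma'(t)\gamma(t)^{-1}\in\mathfrak h$, so $\gamma$ stays in one coset of $H$. The set $M$ is definable, because Definition 3.1 is a first-order condition. By Fact 3.3, $M$ meets only finitely many cosets of $H$. These cosets form a finite submonoid of the normalizer of $H$ modulo $H$. A finite submonoid of a group is a group, which proves (a).

*Step 4: restoring positivity.* If $\Pi\in\mathfrak h$, then $U_{1/2}\in M$, since $\Omega U_\lambda\subset\Omega$ for $0<\lambda\le1$.

Now let $T\in M$ have positive entries. Then $T^k\to\mathbf 1\pi$ for a positive distribution $\pi$. Write $g\in H$ as a product of exponentials of elements of $\mathfrak h$, and let $h(t)$ be the corresponding piecewise exponential path from $I$ to $g$. For $Q\in\mathcal P$,

$$Qh(t)T^k\longrightarrow r(Q)\pi\qquad\text{uniformly in }t.$$

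So for large $k$, the whole path $\omega h(t)T^k$ lies in $\Omega$. Each piece of it is an arc generated by an element of $T^{-k}\mathfrak hT^k=\mathfrak h$, so $\sigma$ is constant along it. Therefore

$$\sigma(\omega)=\sigma(\omega T^k)=\sigma(\omega gT^k)=\sigma(\omega g).$$

For general $g\in G$, choose $S\in M$ with $gS\in H$. Then $\sigma(\omega g)=\sigma(\omega gS)=\sigma(\omega)$. ∎

**Lemma 4.2 (From rankings to minors).** Let $L$ be a loss and $p$ a positive label marginal. Consider the condition

$$L(Qg)=L(Q)\quad\text{whenever } Q,Qg\in\mathcal P,\ \ p(Q)=p=pg,\ \ g\in\Gamma,\ \ \det g=1.\tag{3}$$

(a) If (2) holds for all $g\in\Gamma$ with $pg=p$ and $\det g>0$, then (3) holds. If it also holds for those with $\det g<0$, then (3) extends to $\det g=-1$.

(b) Condition (3) implies that $L$ is determinantal at $p$. If it extends to $\det g=-1$, then changing the sign of all minors leaves $L$ unchanged.

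*Proof.* (a) Fix $r$. An element that fixes $p$ and has linear part $A$ maps $rp+\Sigma$ to $rp+\Sigma A$. For arbitrary matrices $\Sigma,\Sigma'$ with zero row and column sums, define

$$\Sigma\preceq\Sigma'\iff L(rp+\lambda\Sigma)\le L(rp+\lambda\Sigma'),$$

where $\lambda>0$ makes both arguments positive. By (2), the choice of $\lambda$ does not matter, and $\preceq$ is a total preorder invariant under every $A$ of positive determinant.

Let such an $A$ have finite order. If $\Sigma\prec\Sigma A$, then $\Sigma\prec\Sigma A\prec\Sigma A^2\prec\dots\prec\Sigma$, which is impossible. The reverse inequality is impossible too, so $\Sigma$ and $\Sigma A$ are tied. The elements of finite order generate a noncentral normal subgroup of $SL(W)$, which must be $SL(W)$. This proves (3). In the second case, the same argument applies to a reflection.

(b) Let $Q,Q'$ have the same marginals $r,p$ and the same minors. If they have rank $C$, they have the same column space, so $Q'=Qg$ with $\det g=1$. Equality of the marginals gives $g\mathbf 1=\mathbf 1$ and $pg=p$, so (3) applies. Opposite minors correspond to $\det g=-1$.

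If $\operatorname{rank}Q<C$, then $\operatorname{rank}\Sigma(Q)=\operatorname{rank}Q-1<n$. For $0<t\le1$, some element of $SL(W)$ acts as multiplication by $t$ on the row space of $\Sigma(Q)$. Thus $L(Q)=L(rp+t\Sigma(Q))$. Letting $t\to0$ gives $L(Q)=L(rp)$, and likewise for $Q'$. ∎

### 4.2 Theoretical justification

Table 1 lists the connected groups of the six algebras in Lemma 3.6(b). The example losses have $m=C$ and are symmetric.

| Type | Linear part $A$ | Shift $b$ | Noise | Example loss |
|---|---|---|---|---|
| 1 | positive scalar | $0$ | uniform | $-\operatorname{tr}Q$ |
| 2 | positive scalar | any | replacement from a fixed distribution | $-\operatorname{tr}\Sigma(Q)$ |
| 3 | scaled rotation | $0$ | equidistant, doubly stochastic | $-\lVert Q\Pi\rVert_F^2$ |
| 4 | scaled rotation | any | equidistant | $-\lVert\Sigma(Q)\rVert_F^2$ |
| 5 | $\det A>0$ | $0$ | doubly stochastic | $-\det_W(\Pi Q\Pi)$ |
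| 6 | $\det A>0$ | any | arbitrary | $-\det Q$ |

*Table 1: The six types. All elements have positive determinant, and $\det_W$ is the determinant of the restriction to $W$.*

**Theorem 4.3 (Main Theorem).** Let $C\ge3$.

**Group structure.** A set $M\subseteq\mathcal S$ equals $R(L)$ for some batch loss $L$, with some finite number of outputs, if and only if

$$M=\{T\in G\cap\mathcal S:\chi(T)>0\}$$

for an algebraic subgroup $G\subseteq\Gamma$ and a character $\chi$ of $G$.

**Rigidity.** A tame loss robust to a dense family is robust to every $T\in\mathcal S$ with $\det T>0$, and is determinantal at every $p$. A family that is not dense is tolerated by a batch loss whose robustness set has measure zero. Almost every pair in $\mathcal S^2$ is dense, and no single matrix is.

**Six types.** Let $C\neq4$, let $L$ be tame, and suppose $R_{\rm sym}(L)$ contains a non-permutation matrix. Then $R_{\rm sym}(L)=G\cap\mathcal S$ for a group $G$ that contains one of the groups of Table 1 with finite index. All six types occur.

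**One matrix.** Let $C\ne4$, let $L$ be tame, and suppose $T\in R_{\rm sym}(L)$ is not equidistant.

1. $L$ is robust to all doubly stochastic matrices of positive determinant, and is determinantal at $u$.
2. If $T$ is not doubly stochastic, $L$ is robust to all stochastic matrices of positive determinant, and is determinantal at every $p$.
3. If $\det T<0$, "positive" can be replaced by "nonzero" in 1 and 2.

The hypothesis on $T$ is sharp: a symmetric batch loss of size 4 is robust to all equidistant matrices and is not determinantal at any $p$.

*Proof.* **Group structure.** Claim A.1 constructs a loss from $(G,\chi)$. For the other direction, let $L$ be a batch loss, so that $\Delta$ is a polynomial on $\mathbb E$. If $\Delta=0$, take $G=\Gamma$ and $\chi=1$.

Otherwise, let $s$ be the product of the distinct irreducible factors of $\Delta$ that have odd multiplicity and take both signs on $\Omega$. Choose the sign of $s$ so that $s\Delta\ge0$ on $\Omega$. Then $\sigma=\operatorname{sign}s$ wherever $\Delta\ne0$ in $\Omega$. Let $Z$ be the Zariski closure of $\{\Delta=0\}\cap\Omega$. Then $Z\cap\Omega=\{\Delta=0\}\cap\Omega$.

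Writing $s^g(\omega)=s(\omega g)$, define

$$G=\{g\in\Gamma: Zg=Z\text{ and }s^g\in\mathbb Rs\},\qquad s^g=\chi(g)s.$$

The inclusion $Zg\subseteq Z$ already implies equality, because the descending chain of algebraic sets $Zg^k$ stabilizes. Hence $G$ is algebraic. Evaluating at a point where $s\neq0$ shows that $\chi$ is a character.

If $T\in G\cap\mathcal S$ and $\chi(T)>0$, then $T$ preserves ties in both directions and preserves the sign of $s$. So $T\in R(L)$.

Conversely, let $T\in R(L)$. Then $ZT\subseteq Z$. Moreover $s\,s^T\ge0$ on a dense subset of $\Omega$, and hence on all of $\Omega$. Suppose an irreducible factor $f$ of $s$ does not divide $s^T$. Apply Fact 3.4 to the product of $(s/f)s^T$ and a nonzero partial derivative of $f$. This gives a point of $\Omega$ where $f=0$, $\nabla f\ne0$ and $(s/f)s^T\ne0$. Near that point $s\,s^T$ changes sign, a contradiction.

Thus $s$ divides $s^T$. The two have equal degree, so $s^T$ is a constant multiple of $s$, and the constant is positive. Hence $T\in G$ and $\chi(T)>0$.

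**Rigidity.** Apply Lemma 4.1 to $L$. The group $G$ is dense, so $\mathfrak h=\mathfrak a$ by Lemma 3.6(a). Thus $H$ consists of all elements of $\Gamma$ with positive determinant. Lemmas 4.1(b) and 4.2 give both conclusions.

A family that is not dense lies in a proper algebraic subgroup, which has measure zero. Apply Claim A.1 to this subgroup with $\chi=1$. A single matrix lies in a commutative algebraic subgroup, so it is not dense. Almost every pair is dense by Claim A.2.

**Six types.** Apply Lemma 4.1 to the losses $L_P(Q)=L(QP)$, where $P$ ranges over the permutation matrices. Then $M=R_{\rm sym}(L)$, and both $M$ and $\mathfrak h$ are stable under permutation conjugation. Lemma 3.6(b) identifies $H$ as a group of Table 1. Since $\Pi\in\mathfrak h$, Lemma 4.1(b) gives $M=G\cap\mathcal S$. Section 5.1 shows that every type occurs.

**One matrix.** Permutation matrices are equidistant, so the preceding paragraph applies. By Lemma 3.6(b), $\mathfrak l=\mathfrak{gl}(W)$, and $\mathfrak t\subseteq\mathfrak h$ if $T$ is not doubly stochastic. Lemmas 4.1(b) and 4.2 give statements 1 and 2. Statement 3 holds because $G$ also contains the coset $HT$.

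For sharpness, note that $\Sigma(QT)=\Sigma(Q)A$. An equidistant matrix therefore multiplies $-\lVert\Sigma(Q)\rVert_F^2$ by a positive constant. This loss has degree 4, and it violates (1) at every matrix of rank two. ∎

We next compute the cost of robustness in batch size. To exclude trivial losses, say that $L$ *uses the labels* if $L(Q)\ne L(r(Q)u)$ for some $Q\in\mathcal P$ with $p(Q)=u$.

**Theorem 4.4 (Exact batch size).** Let $C\ge3$, $C\ne4$, and let $T\in\mathcal S$ be non-equidistant. Among batch losses that use the labels and are robust to all relabelings of $T$, the minimum size is as follows.

| | $\det T>0$ | $\det T<0$ |
|---|---|---|
| $T$ doubly stochastic | $C-1$ | $2C-2$ |
| $T$ not doubly stochastic | $C$ | $2C$ |

*Proof.* The losses of types 5 and 6 in Table 1 have degrees $C-1$ and $C$. The corresponding noise multiplies them by $\det T$. These losses and their squares give the upper bounds.

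For the lower bounds, let $L$ have size $N$. Lemma 4.2 applies as in the proof of Theorem 4.3.

*The doubly stochastic case.* Choose $ru+\Sigma\in\mathcal P$ with label marginal $u$ and output marginal $r$ such that $L(ru+\Sigma)\ne L(ru)$. In a basis of $W$ put $A_t=\operatorname{diag}(t,1,\dots,1)$. Using the polynomial extension of $L$, define $\varphi(t)=L(ru+\Sigma A_t)$. Since $\det(\lambda^{-1}A_{\lambda^n})=1$, condition (3) gives

$$L(ru+\lambda\Sigma)=\varphi(\lambda^n)$$

for $\lambda$ near 1, and hence for all $\lambda$. The left side is nonconstant and has degree at most $N$. So $N\ge n\deg\varphi\ge n$.

If $\det T<0$, then $L(ru+\Sigma'A_{-1})=L(ru+\Sigma')$ for all small $\Sigma'$ with zero row and column sums, and hence for all such $\Sigma'$. Thus $\varphi$ is even, and $N\ge2n$.

*The remaining case.* We first show that $L(rp)$ does not depend on $r$. After replacing $L$ by $-L$ if necessary, there is a nonempty open set of matrices $Q$ with $L(Q)>L(rp)$, where $r,p$ are the marginals of $Q$.

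For such a $Q$, suppose $L(r'p)\le L(Q)$. Apply the tolerated matrix $\lambda I+(1-\lambda)\mathbf 1p$ and let $\lambda\to0$. This gives $L(r'p)\le L(rp)$. So the continuous function $r'\mapsto L(r'p)$ omits the interval $(L(rp),L(Q)]$. Its domain is connected, so it is maximized at $r$. The derivative of $L(rp)$ in $r$ therefore vanishes on an open set of pairs $(r,p)$, and hence everywhere.

Fix a positive distribution $r_0$. Extend $L(Q)-L(r_0\,p(Q))$ to a homogeneous polynomial $F$ of degree $N$. By (1), $F$ vanishes on positive matrices of rank less than $C$. Choose $Q_*\in\mathcal P$ with $F(Q_*)\ne0$, and put $F_*(K)=F(Q_*K)$ for $C\times C$ matrices $K$. This polynomial is nonzero and vanishes on positive singular matrices. The determinant is irreducible, so it divides $F_*$ by Fact 3.4. Hence $N\ge C$.

Finally, let $\det T<0$. Take a positive $K$ of rank $C-1$, scaled so that $Q_*K\in\mathcal P$. Write $\operatorname{adj}K=xy$, where $Kx=0$ and $yK=0$. Since $K$ is positive, $x$ is not a multiple of $\mathbf 1$, and $y$ is not a multiple of $p(Q_*)$. So there are $w\in W$ and a column $c$ with

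$$wx\ne0,\qquad yc\ne0,\qquad p(Q_*)c=0.$$

Put $K_t=K+tcw$. The marginals of $Q_*K_t$ do not depend on $t$, and $\det K_t=t(wx)(yc)$. By Lemma 4.2(b), $F_*(K_t)$ is even in $t$. Hence $F_*/\det$ vanishes at $K$. By homogeneity and continuity, it vanishes on all positive singular matrices. Fact 3.4 now shows that $\det^2$ divides $F_*$, so $N\ge2C$. ∎

One might hope to escape these results by asking for robustness only among accurate classifiers. Say that $L$ *locally tolerates* $T$ if some nonempty open set $O\subseteq\mathcal P$ contains no comparable pair with

$$L(Q)<L(Q')\quad\text{and}\quad L(QT)>L(Q'T).$$

The set $O$ may be arbitrarily small and may depend on $T$.

**Theorem 4.5 (Local rigidity).** Let $C\ge5$, and let $L$ be a batch loss.

1. If $L$ locally tolerates each member of a dense family, it is determinantal at every $p$.
2. If $L$ locally tolerates each relabeling of a non-equidistant $T\in\mathcal S$, it is determinantal at $u$. If moreover $T$ is not doubly stochastic, it is determinantal at every $p$.

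*Proof.* Regard $L$ as a polynomial on matrices of total sum one, and put $L^g(Q)=L(Qg)$. Let $\partial$ be the differential along directions with zero column sums. If $\partial L\equiv0$, there is nothing to prove. Otherwise let

$$G=\{g\in\Gamma:\partial L^g\wedge\partial L\equiv0\}.$$

Membership means that $\partial L^g$ equals $\partial L$ times a nonzero rational function. By the chain rule, $G$ is a group. It is algebraic by its definition.

Every locally tolerated $T$ lies in $G$. Otherwise $\partial L$ and $\partial L^T$ are linearly independent at some point of $O$. A small step from that point would then increase $L$ and decrease $L^T$.

In case 1, $G=\Gamma$. In case 2, apply Lemma 3.6(b) to $\bigcap_PPGP^\top$. For each $p$ in the statement, we conclude that the Lie algebra of $G$ contains

$$\mathfrak s=\{X\in\mathfrak a:pX=0,\ \operatorname{tr}X=0\}\cong\mathfrak{sl}_n(\mathbb R).$$

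Restrict $L$ to matrices with label marginal $p$. We may assume that it is nonconstant there. For $X\in\mathfrak s$, put $(XL)(Q)=\frac{d}{dt}L(Qe^{tX})\big|_{t=0}$. Then $\partial(XL)\wedge\partial L=0$. In an analytic coordinate box in which $L$ is one of the coordinates, this means $XL=a_X(L)$ for an analytic function $a_X$.

The map $X\mapsto a_X(t)\frac{d}{dt}$ is a homomorphism of Lie algebras. Choose linearly independent commuting $X,Y\in\mathfrak s$. The Wronskian of $a_X$ and $a_Y$ vanishes, so these analytic functions are linearly dependent. The homomorphism thus has a nonzero kernel, and it is zero because $\mathfrak s$ is simple.

Hence $XL$ vanishes on an open set, and therefore identically, for every $X\in\mathfrak s$. This gives (3), and Lemma 4.2(b) completes the proof. ∎

## 5 Examples

### 5.1 The six types

Each loss in Table 1 is robust to the stochastic matrices of its own group. For the first loss, $\operatorname{tr}(QU_\lambda)=\lambda\operatorname{tr}Q+(1-\lambda)/C$. Each of the others is multiplied by a positive constant. It remains to check that no loss has a larger type.

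- Losses 1 and 2 are not invariant under rotations. Otherwise the finite-order argument of Lemma 4.2 would tie $ru+\varepsilon\Pi$ with $ru+\varepsilon\Pi A$, for a rotation $A$ of order three. These matrices have different traces.
- Losses 1 and 3 do not tolerate nonuniform replacement noise. They tie all matrices $ru$, and such noise breaks some of these ties.
- Losses 3 and 4 violate (1) at $p=u$, so they are not of type 5 or 6.
- Loss 5 has size $C-1$, so it is not of type 6 by Theorem 4.4.

Up to an additive constant, loss 1 is the 0-1 loss. Loss 2 is its peer version [6]. Loss 4 is the negative Hilbert–Schmidt independence criterion [19] with delta kernels.

### 5.2 Standard noise patterns

The CIFAR-10 noise in [1] flips four classes to similar classes with probability $\rho\in(0,1)$. The rows for airplane and automobile are at distance $\sqrt2$, while those for airplane and bird are at distance $\sqrt2(1-\rho)$. The matrix is not doubly stochastic, and its determinant is $(1-\rho)^4$. So robustness at one value of $\rho$ places a symmetric tame loss in type 6, and the minimum batch size is 10.

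Cyclic flipping, $c\to c+1$ with probability $\rho\in(0,1/2)$, is doubly stochastic. It is not equidistant when $C\ge5$, and then its minimum batch size is $C-1$.

In both examples (1) applies on balanced data. A classifier that treats two classes alike can have accuracy arbitrarily close to $1-1/C$, yet it is tied with a classifier that ignores its input. Shannon mutual information never makes such a tie. So for $C\neq4$ and $m\ge2$, it fails to be robust to *every* non-equidistant matrix. This extends the single counterexample in [1].

### 5.3 Four classes are exceptional

Let $x_1,x_2,x_3\in\{\pm1\}^4$ be columns representing the three ways to split four classes into two pairs. The loss

$$L(Q)=\prod_{i=1}^3\lVert Qx_i\rVert^2$$

is symmetric. Let $T$ swap classes $1\leftrightarrow2$ and $3\leftrightarrow4$ with probability $\rho\in(0,1/2)$. Each $x_i$ is an eigenvector of $T$, so $L$ is robust to $T$. But $T$ is not equidistant, and $L$ violates (1) at $p=u$ on generic matrices of rank two. The restriction $C\ne4$ is therefore necessary. This noise belongs to the Kimura three-parameter model of phylogenetics [10].

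## 6 Conclusion and Discussion

We have characterized the sets of noise matrices that a finite-batch loss can ignore. For tame losses, robustness to almost any two matrices already forces the determinantal form found in [1]. With symmetry and $C\ne4$, one matrix that is neither equidistant nor doubly stochastic does the same. For such noise, a loss cannot avoid the costs of the determinant by targeting one noise pattern.

These results concern exact preservation of population rankings by a fixed loss. They do not rule out losses that preserve rankings approximately, losses that only keep a perfect classifier optimal, or methods that estimate the noise first. A quantitative form of the rigidity theorem, for losses that are robust up to a given error, remains open.

## A Other Proofs

**Claim A.1.** For every algebraic subgroup $G\subseteq\Gamma$ and every character $\chi$ of $G$, some batch loss satisfies $R(L)=\{T\in G\cap\mathcal S:\chi(T)>0\}$.

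*Proof.* Let $V$ be the space of polynomials of degree at most $d$ on $\{K\in\mathbb R^{C\times C}:K\mathbf 1=\mathbf 1\}$. The group $\Gamma$ acts on $V$ by $(g\cdot f)(K)=f(Kg)$. Let $V_0\subseteq V$ consist of the polynomials that vanish on $G$. Take $d\ge1$ so large that $V_0$ defines $G$ in $\Gamma$ and $\chi$ is the restriction of some $f_0\in V$.

We have $g\cdot V_0=V_0$ if and only if $g\in G$. The forward implication follows from $f(g)=(g\cdot f)(I)$, and the reverse one from $Gg=G$. Also $f_0\notin V_0$, and $g\cdot f_0-\chi(g)f_0\in V_0$ for $g\in G$.

Choose a basis $f_1,\dots,f_a$ of $V_0$. In disjoint sets of variables, define the nonzero polynomials

$$D=\det\big(f_i(K_j)\big)_{1\le i,j\le a},\qquad D'=\det\big(f_i(K'_j)\big)_{0\le i,j\le a},$$

with $D=1$ if $a=0$. Multiplying all arguments on the right by $g\in G$ multiplies $D$ by $\psi(g)=\det(g|_{V_0})$. It multiplies $D'$ by $\psi(g)\chi(g)$.

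Let $m=(2a+1)C+1$. Given $Q\in\mathcal P$, divide each of its first $m-1$ rows by its sum $r_z$, and split these rows into the blocks $K_j$ and $K'_j$. Put

$$L(Q)=\Big(\prod_{z<m}r_z^{\,d}\Big)\,D\,D'.$$

This is a nonzero homogeneous polynomial $F(B)$ of degree $k=d(m-1)$ in the matrix $B$ formed by the first $m-1$ rows of $Q$. For $T\in G\cap\mathcal S$,

$$L(QT)=\psi(T)^2\chi(T)L(Q).$$

So $L$ is robust to $T$ if $\chi(T)>0$.

Conversely, let $T\in R(L)$. Any two positive matrices $B,B'$, after a common small rescaling, can be completed by a last row to elements of $\mathcal P$ with label marginal $u$. Hence, on the whole positive cone,

$$F(B)\le F(B')\iff F(BT)\le F(B'T).$$

Fix a positive $B_0$ with $F(B_0)\ne0$. For $B$ near $B_0$, choose $t>0$ with $t^k=F(B)/F(B_0)$. Then $F(B)=F(tB_0)$, so $F(BT)=t^kF(B_0T)=cF(B)$ for a constant $c$. This identity extends to all $B$. Comparing $B_0$ with $2B_0$ shows that $c>0$.

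The matrix $T$ preserves row sums, and $D,D'$ use disjoint variables. So $T$ multiplies $D$ by a nonzero constant. If $a\geq1$, the space $V_0$ is the span of the functions $K_1\mapsto D(K_1,\dots,K_a)$. Hence $T\cdot V_0=V_0$, which also holds trivially if $a=0$. Thus $T\in G$, and $c=\psi(T)^2\chi(T)$ gives $\chi(T)>0$. ∎

**Claim A.2.** Almost every pair $(T_1,T_2)\in\mathcal S^2$ is dense.

*Proof.* Write $\operatorname{Ad}g$ for conjugation by $g$ on $\mathfrak a$, and let $E$ be the linear span of $\operatorname{Ad}\Gamma$. The pairs $(g_1,g_2)$ for which the words in $\operatorname{Ad}g_1$ and $\operatorname{Ad}g_2$ span $E$ form a Zariski open subset of $\Gamma^2$. We first show that it is nonempty.

In a basis of $W$, take $X=\operatorname{diag}(3,3^2,\dots,3^n)$. The operator $\operatorname{ad}X$ has eigenvalues $3^i-3^j$ on the off-diagonal matrix units, and $-3^i$ on the coordinate translations. These numbers are nonzero and distinct. Let $Y$ be the sum of all these eigenvectors. The Lie algebra generated by $X$ and $Y$ contains each eigenvector, so it contains $\mathfrak{sl}(W)\oplus\mathfrak t$. Since $\operatorname{tr}X\ne0$, it equals $\mathfrak a$.

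For small $\varepsilon>0$, the operators $\operatorname{ad}X$ and $\operatorname{ad}Y$ are polynomials in $\operatorname{Ad}e^{\varepsilon X}$ and $\operatorname{Ad}e^{\varepsilon Y}$, respectively. The algebra generated by the latter two therefore contains $\operatorname{ad}\mathfrak a$. It then contains $\operatorname{Ad}g$ for all $g$ near $I$, so it equals $E$. Thus the open set is nonempty.

Almost every pair $(T_1,T_2)\in\mathcal S^2$ lies in this open set. For almost every pair, we also have $|\det T_1|<1$, and no positive power of $T_1|_W$ is scalar. These conditions exclude only countably many proper algebraic subsets.

For such a pair, let $G$ be any algebraic subgroup containing it. The Lie algebra of $G$ is stable under $E$, and hence under conjugation by $\Gamma$. The identity component of $G$ contains a positive power of $T_1$. By Lemma 3.6(a), the Lie algebra is $\mathfrak a$. So $G$ has nonempty interior, and being algebraic, it equals $\Gamma$. ∎
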